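# Feature Dimensions Matter: The Optimum of Rotated ETF Classifiers with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representation-Balanced Learning* (RBL) treats long-tailed classification by composing a fixed *Equiangular Tight Frame* (ETF) with a learnable orthogonal map. Gao et al. (2023) bound its loss from below and show that, whatever the label distribution, equality requires the features to form a regular simplex. With $C$ classes and feature dimension $d\le C-2$, no such simplex exists, so their theorem identifies neither the optimal loss nor the minimizers. In this paper, we give bounds on both for every $d<C$, every label distribution and every feature norm. Our results are three-fold. **1)** The optimal loss lies between two values of an explicit convex program, whose dimension budgets differ by $O(\sqrt{dG\log C})$. The factor $G$ is bounded under bounded imbalance and is $O(\log\log N)$ for any $N$ samples. **2)** This error term is optimal up to a factor $O(\log d)$, and $G$ cannot be dropped. **3)** The same program determines the classifier norms and class losses of every minimizer, up to a mean-square error of the same order. As a consequence, approximate balance has a sharp threshold at feature norm $\sqrt{C/d}\,\log C$.

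## 1. Introduction

Long-tailed datasets usually contain many categories, often more than the network has feature coordinates. Head and tail classes must then share the feature space, and it matters how training divides this space among them.

On balanced data, *Neural Collapse* (Papyan et al., 2020) places the class features at the vertices of a regular simplex. Yang et al. (2022) obtain this geometry on imbalanced data by freezing the classifier as an ETF. Gao et al. (2023) add a learnable rotation and call the method RBL. Their feature learning theorem (Thm. 4.2 there) gives a lower bound on the loss that does not involve the class sizes and is attained only at the simplex.

RBL is also defined for $C>d$, and its ImageNet-LT experiment uses $C=1000$ and $d=512$. However, a simplex with $C$ vertices needs $C-1$ dimensions, so the equality case is empty in that setting. The closest cross-entropy results for small $d$ (Jiang et al., 2024; Alcala et al., 2026) assume balanced data and unit-norm classifiers, and mainly concern vanishing temperature. We analyze RBL for arbitrary class sizes and feature norms, in two steps.

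**Allocation** The orthogonality constraint gives the classes a common budget of about $d$ dimensions. Dividing it optimally is a convex problem with one scalar per class, and its value bounds the loss from below. This budget viewpoint comes from the study of superposition by Scherlis et al. (2022).

**Realization** The harder step is to realize an allocation, because classes that share dimensions interfere through the softmax. We construct projections with nearly prescribed diagonals and small off-diagonal entries, and use one for each scale of margins. A converse shows that the cost of having many scales is unavoidable.

Our contributions are the following:

- We strengthen the bound of Gao et al. (2023) strictly for all $d\le C-2$, and prove an upper bound of the same form (Thm. 4.1).
- We describe all global minimizers (Thm. 4.3) and find the threshold for a balanced representation (Cor. 4.4).
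- We show that the error term is optimal up to a factor $O(\log d)$ (Thm. 4.5).

## 2. Preliminary

In this section, we recall the RBL objective and the known bound. Let $C\ge3$ and $1\le d\le C-1$. Logarithms are natural, $L=\log C$, and $O(\cdot)$ hides absolute constants. Put
$$\beta=\sqrt{\frac{C}{C-1}},\qquad u_c=\beta\Big(e_c-\frac1C\mathbf 1\Big)\in\mathbb R^C .$$
The unit vectors $u_c$ are the rows of the ETF matrix $M^\star$. RBL maps a feature $h\in\mathbb R^d$ to the logits $M^\star Rh$, where $R\in\mathbb R^{C\times d}$ and $R^TR=I$. The *effective classifier* of class $c$ is therefore $w_c=R^Tu_c$.

**Definition 2.1 (RBL Objective).** Let class $c$ have $N_c\ge1$ samples, let $N=\sum_cN_c$, and let $\pi_c=N_c/N$. Define
$$\mathcal L(R,H)=\sum_{c=1}^C\frac{\pi_c}{N_c}\sum_{i=1}^{N_c}\ell_c(Rh_{c,i}),\qquad \ell_c(z)=\log\Big(1+\sum_{j\ne c}e^{-\beta(z_c-z_j)}\Big).$$
We write $\mathcal L^\star$ for the minimum over $R$ and over all features with $\|h_{c,i}\|\le\rho$, where $\rho>0$.

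Treating the features as free variables is the usual unconstrained features model. Lower bounds on $\mathcal L^\star$ apply to every backbone whose features have norm at most $\rho$. Our proofs allow any positive probability vector $\pi$, so they also cover reweighted losses. Set
$$\Lambda=\frac{\max_c\pi_c}{\min_c\pi_c},\qquad\tau=\beta^2\rho,\qquad \varphi(a)=\log\big(1+(C-1)e^{-\tau a}\big).$$
The function $\varphi$ is strictly convex and decreasing, and we call its argument a *margin*. In this notation, Thm. 4.2 of Gao et al. (2023) reads
$$\mathcal L(R,H)\ge\varphi(1),\quad\text{with equality iff } Rh_{c,i}=\rho u_c\text{ for all }c,i. \tag{1}$$

## 3. Methodology

In this section, we introduce the allocation problem and the subspaces that realize its solution.

### 3.1. Allocation of Dimensions

**Definition 3.1 (Allocation Problem).** For a budget $0<b\le C$, let
$$\Phi(b)=\min\Big\{\sum_c\pi_c\varphi(a_c):\ a\in[0,1]^C,\ \sum_ca_c^2\le b\Big\}.$$
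For $b\le0$, let $\Phi(b)=\log C$.

Write $\psi(a)=-\varphi'(a)/\tau=(C-1)/(C-1+e^{\tau a})$. A single multiplier determines the solution.

**Lemma 3.2 (Optimal Allocation).** *For $0<b\le C$, the minimizer $a=a(b)$ is unique and positive, and $\|a\|^2=b$. Moreover:*

1. *There is $\lambda>0$ such that $\pi_c\psi(a_c)\ge\lambda a_c$ for all $c$, with equality when $a_c<1$.*
2. *$a_{\max}\le\Lambda a_{\min}$ and $e^{\tau a_{\max}}\le\Lambda(C-1+e^{\tau a_{\min}})$. In particular, $\tau(a_{\max}-a_{\min})\le\log(\Lambda C)$.*
3. *If $x\in(-\infty,1]^C$ and $\sum_c\pi_c\varphi(x_c)\le\Phi(b)$, then $\langle a,x\rangle\ge b$.*

### 3.2. Construction of the Rotation

The attainable losses depend on $R$ only through its range, so it suffices to construct a subspace.

**Definition 3.3.** A subspace $V\subseteq\mathbb R^C$ *serves* class $c$ at margin $a$ if some $z\in V$ satisfies $\|z\|\le1$ and $\ell_c(\rho z)\le\varphi(a)$.

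The loss inequality holds whenever
$$z_c-z_j\ge\beta a\qquad\text{for all }j\ne c. \tag{2}$$
In particular, the line $\mathbb Ru_c$ serves class $c$ at every margin $a\le1$. To let classes share dimensions, we use the following projections.

**Lemma 3.4 (Incoherent Projection).** *There is an absolute constant $K_0\ge1$ with the following property. If $q\in[0,3/4]^C$ has integer sum $m\ge K_0L$, then some orthogonal projection $P$ of rank $m$ satisfies*
$$|P_{cj}-q_c\delta_{cj}|\le K_0\sqrt{L/m}\,\sqrt{q_cq_j}\qquad\text{for all }c,j.$$

**Lemma 3.5 (Cost of One Scale).** *Let $I\subseteq\{1,\dots,C\}$, let $a_c\in(0,1]$ for $c\in I$, and put $D=\sum_{c\in I}a_c^2$. Assume one of the following:*

- *(a) all $a_c$ lie in $(A/2,A]$ for some $A\in\{1,\frac12,\frac14,\dots\}$;*
- *(b) all $a_c$ lie in $[C^{-1/2},1/(4\tau)]$.*

*Then a subspace of dimension at most $D+O(\sqrt{DL}+L)$ serves every $c\in I$ at margin $a_c$.*

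## 4. Theoretical Analysis

In this section, we study the optimal loss, the minimizers and the error term, in that order. All proofs are given in the appendices.

### 4.1. Optimal Loss

Define
$$b_d=\frac{dC}{C-1}\le d+1,\qquad G=1+\log\min\{\Lambda,\ \log(\Lambda C),\ C\}.$$
When $\pi_c=N_c/N$, we have $\Lambda C\le N^2$, so $G\le1+\log(2\log N)$.

**Theorem 4.1 (Optimal Loss of RBL).** *There is an absolute constant $K\ge1$ such that, with $\Delta=K\sqrt{dG\log C}$,*
$$\Phi(b_d)\ \le\ \mathcal L^\star\ \le\ \Phi(d-\Delta)$$
*for all $C\ge3$, all $1\le d\le C-1$, all $\pi$ and all $\rho>0$.*

*Remark 4.2.* For $d=C-1$, the lower bound is (1). For $d\le C-2$, we have $b_d<C$, so it is strictly larger than (1). At $C=1000$ and $d=512$, for example, some class has margin at most $\sqrt{512/999}<0.72$. Hence $\mathcal L^\star\ge\pi_{\min}\varphi(0.72)$, which exceeds (1) by a factor growing exponentially in $\rho$.

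The error $\Delta$ does not depend on $\rho$. It is $o(d)$ once $d\gg\log C\cdot\log\log N$. It is $o(d)$ for all weights at once when $d\gg\log^2C$.

### 4.2. Feature Learning

**Theorem 4.3 (Minimizers of RBL).** *Let $(R,H)$ be any global minimizer, and let $a=a(b_d)$.*

1. *All features of class $c$ equal a single vector, which we write as $\rho f_c$.*
2. *Let $\hat a_c=\varphi^{-1}(\ell_c(\rho Rf_c))$ be the margin attained by class $c$. Then each of*
$$\sum_c\|w_c-a_cf_c\|^2,\qquad\sum_c(\|w_c\|-a_c)^2,\qquad\sum_c(\hat a_c-a_c)^2$$
*is at most $4(\Delta+1)$.*
3. *If $c$ and $j$ are drawn independently from the distribution $(a_c^2/b_d)_c$, then $(\mathbb E\langle f_c,f_j\rangle^2)^{1/2}=O(\Delta/d)$.*

*If $d=C-1$, the three sums vanish and $Rf_c=u_c$.*

The sums should be compared with $\sum_ca_c^2=b_d\ge d$. Thus variability collapse holds exactly, and self-duality and near-orthogonality hold on average when $\Delta=o(d)$. The classifier norms and class margins follow $a(b_d)$, which depends on the label distribution. To measure their departure from balance, let
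$$U=\frac1d\sum_c\Big(\|w_c\|-\sqrt{d/C}\Big)^2 .$$

**Corollary 4.4 (Threshold for Balance).** *Fix $\Lambda_0>1$, $\theta>0$ and $0<\epsilon<1$. Let $C\to\infty$ with $\log C\ll d\le(1-\epsilon)C$, and let $\rho=\theta\sqrt{C/d}\,\log C$.*

- *If $\theta\ge1$, then $U\to0$ uniformly over all weights with $\Lambda\le\Lambda_0$ and all global minimizers.*
- *If $\theta<1$, $C$ is even, and half of the classes have $\Lambda_0$ times the weight of the others, then $\liminf U>0$ along every sequence of global minimizers.*

### 4.3. Sharpness

Finally, we ask whether a better construction could reduce $\Delta$.

**Theorem 4.5 (Sharpness of the Error Term).** *There are absolute constants $\gamma>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $C\ge d^{40}$.*

*(a) If $L\le d$, then for uniform weights and a suitable $\rho$,*
$$\mathcal L^\star>\Phi\bigg(d-\gamma\sqrt{\frac{dL}{\log(2d/L)}}\bigg).$$

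*(b) If $L\le d^{1/6}$, then for every integer $1\le J\le L/(12\log d)$ there are class sizes with $G\le7J\log d$, and a value of $\rho$, for which*
$$\mathcal L^\star>\Phi\bigg(d-\gamma\sqrt{\frac{dJL}{\log d}}\bigg).$$

*Remark 4.6.* By (a), no error term $o(d)$ is possible when $d$ is a constant multiple of $\log C$, even on balanced data. In (b), the loss of budget is within a factor $O(\log d)$ of $\Delta$. It can exceed $\sqrt{d\log C}$ by a power of $d$, so Thm. 4.1 would be false without the factor $G$.

## 5. Conclusion

With fewer than $C-1$ dimensions, RBL divides the feature space among the classes according to a convex allocation problem. We bounded the error of this description uniformly in the feature norm, and showed that the bound is optimal up to a logarithm of $d$. Under bounded imbalance and for $\log C\ll d\le(1-\epsilon)C$, RBL guarantees approximate balance exactly from the feature norm $\sqrt{C/d}\,\log C$ onward, to leading order.

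These results concern global minimizers with unconstrained features, and do not address training dynamics or generalization. The lower bound is explicit at every size. The constant $K$ is large, so the upper bound is informative only in high dimension.

## References

Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., and Xie, Y. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

Dang, H., Tran, T., Osher, S., Tran-The, H., Ho, N., and Nguyen, T. Neural collapse in deep linear networks: From balanced to imbalanced data. arXiv:2301.00437, 2023.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Delsarte, P., Goethals, J. M., and Seidel, J. J. Spherical codes and designs. *Geometriae Dedicata*, 6, 1977.

Dobriban, E. and Liu, S. Asymptotics for sketching in least squares regression. arXiv:1810.06089, 2018.

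Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 118, 2021.

Gao, P., Xu, Q., Wen, P., Yang, Z., Shao, H., and Huang, Q. Feature directions matter: Long-tailed learning via rotated balanced representation. In *ICML*, 2023.

Graf, F., Hofer, C., Niethammer, M., and Kwitt, R. Dissecting supervised contrastive learning. In *ICML*, 2021.

Hong, W. and Ling, S. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.

Horn, A. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76, 1954.

Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., and Zhu, Z. Generalized neural collapse for a large number of classes. In *ICML*, 2024. arXiv:2310.05351.

Kabatiansky, G. A. and Levenshtein, V. I. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14, 1978.

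Papyan, V., Han, X., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.

Räty, E., Sudakov, B., and Tomon, I. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv preprint, 2023.

Scherlis, A., Sachan, K., Jermyn, A. S., Benton, J., and Shlegeris, B. Polysemanticity and capacity in neural networks. arXiv:2210.01892, 2022.

Thrampoulidis, C., Kini, G. R., Vakilian, V., and Behnia, T. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512, 2022.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

Zhang, T., Cheng, X., and Singer, A. Marčenko–Pastur law for Tyler's M-estimator. *Journal of Multivariate Analysis*, 149, 2016.

## A. Related Work

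We discuss three lines of earlier work and then the origins of our tools.

**Neural Collapse under Imbalance** Fang et al. (2021), Thrampoulidis et al. (2022) and Hong & Ling (2023) study cross entropy with a free classifier, in dimensions large enough to hold a simplex. Yang et al. (2022) and Gao et al. (2023) remove the effect of imbalance in that regime by constraining the classifier. Dang et al. (2023) allow narrow layers for the squared loss.

**Many Classes** Jiang et al. (2024) show that balanced spherical cross-entropy minimizers approach *softmax codes* as the temperature vanishes. Alcala et al. (2026) classify these codes for $d+2\le C\le2d$ and compare their losses at positive temperature. In both works the classifier vectors have fixed norms. In RBL the norms are learned under a common budget, so the two optimization problems differ.

**Capacity Allocation** The closest idea is that of Scherlis et al. (2022). They assign each feature a fractional dimension, equalize marginal benefits, and solve a quadratic toy model using semi-orthogonal matrices. In their model, interference is an exact function of the capacities and norms. Cross entropy has no such identity, and Thms. 4.1 and 4.5 quantify the resulting cost.

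**Tools** The Jensen step in (4) follows Graf et al. (2021) and Gao et al. (2023). Lem. 3.4 uses the standard leave-one-out method for weighted sample covariance matrices; Zhang et al. (2016) and Dobriban & Liu (2018) contain related computations. Lem. E.1 combines the polynomial method of Delsarte et al. (1977) with the tensor bound of Welch (1974). It is a variant of the code bound of Kabatiansky & Levenshtein (1978). Comparing the trace of a cube with a count of triangles, as in Appendix E, is a familiar device in spectral graph theory (e.g., Räty et al., 2023).

## B. The Proof of Lem. 3.2

For $\lambda>0$, let $a_c(\lambda)$ be the smaller of $1$ and the unique positive root of $\pi_c\psi(t)=\lambda t$. These numbers are continuous in $\lambda$, equal $1$ for small $\lambda$, and tend to $0$ as $\lambda\to\infty$. Choose $\lambda$ with $\|a\|^2=b$. Then (i) holds.

For $x\in(-\infty,1]^C$, convexity gives
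$$\sum_c\pi_c\big(\varphi(x_c)-\varphi(a_c)\big)\ge\tau\sum_c\pi_c\psi(a_c)(a_c-x_c)\ge\tau\lambda\big(b-\langle a,x\rangle\big). \tag{3}$$
The second step uses (i), together with $a_c-x_c\ge0$ when $a_c=1$. The first step is strict unless $x=a$. Every feasible $x$ has $\langle a,x\rangle\le b$, so $a$ is the unique minimizer. Statement (iii) also follows from (3).

If $a_j<a_c$, then $a_j<1$, and (i) yields
$$1<\frac{a_c}{a_j}\le\Lambda\frac{\psi(a_c)}{\psi(a_j)}\le\Lambda .$$
Thus $a_c\le\Lambda a_j$ and $\psi(a_j)\le\Lambda\psi(a_c)$, which gives (ii). □

## C. The Proofs of Lem. 3.4 and Lem. 3.5

We use four standard facts.

- **(F1)** For independent standard normal variables $g_i$ and an absolute $\gamma_0>0$,
$$\Pr\Big(\big|\textstyle\sum_it_i(g_i^2-1)\big|>s\Big)\le2\exp\Big(-\gamma_0\min\big\{s^2/\|t\|_2^2,\ s/\|t\|_\infty\big\}\Big).$$
This is Bernstein's inequality (Vershynin, 2018).
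- **(F2)** There is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\|A\|_{\rm op}\le2\max_v|v^TAv|$ for every symmetric $A$ (Vershynin, 2018).
- **(F3)** An $n\times m$ standard Gaussian matrix with $n\ge m$ has least singular value at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F4)** Every vector in $[0,1]^C$ with integer sum is the diagonal of a real orthogonal projection (Horn, 1954).

*Proof of Lem. 3.4.* Let $s_c=q_c/(1-q_c)\in[q_c,4q_c]$, and draw independent vectors $x_c\sim\mathcal N(0,I_m/m)$. For each index set $T$ with $|T|\le2$, put
$$B_T=\sum_{c\notin T}s_cx_cx_c^T.$$
We abbreviate these matrices as $B$, $B_c$ and $B_{cj}$.

**Step 1: invertibility.** Fix $T$ and a small absolute constant $\delta>0$.

Suppose first that the indices $c\notin T$ with $q_c\le\delta$ have total $q$-mass at least $m/8$. Let $Y=\sum q_cx_cx_c^T$, summed over these indices, so that $\mathbb EY\succeq I/8$. Their weights satisfy $\sum q_c^2\le\delta m$. By (F1) and (F2), $\|Y-\mathbb EY\|_{\rm op}\le1/16$ except with probability $2\cdot9^me^{-\gamma_0m/(1024\delta)}$. Choose $\delta$ so that this is at most $2e^{-m}$. Outside this event, $B_T\succeq I/16$.

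Otherwise, the indices $c\notin T$ with $q_c>\delta$ have mass at least $7m/8-3/2$. There are then at least $7m/6-2\ge1.1m$ of them. By (F3), $B_T\succeq(0.02)^2\delta I$ except with probability $e^{-m/5000}$.

There are at most $C^2$ sets $T$, and $m\ge K_0L$. For large $K_0$ and an absolute $\kappa>0$, all of the bounds $B_T\succeq\kappa I$ therefore hold with probability at least $3/4$.

**Step 2: concentration.** Let $0\preceq A\preceq I/\kappa$ be fixed, and let $x\sim\mathcal N(0,I_m/m)$. By (F1),
$$|x^TAx-\operatorname{tr}A/m|=O(\sqrt{L/m})$$
except with probability $C^{-4}$. Apply this, conditionally on the other vectors, with $A=B_c^{-1}$ and $x=x_c$. Apply it also with $A=B_{cj}^{-1}$ and $x=(x_c\pm x_j)/\sqrt2$. A union bound gives a realization in which Step 1 holds and, for all $c\neq j$,
$$\theta_c:=x_c^TB_c^{-1}x_c=\frac{\operatorname{tr}B_c^{-1}}m+O(\sqrt{L/m}),\qquad |x_c^TB_{cj}^{-1}x_j|=O(\sqrt{L/m}).$$
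The matrix $B_c^{-1}-B^{-1}$ is positive semidefinite, has rank at most one, and has norm at most $1/\kappa$. Its trace is thus at most $1/\kappa$. Hence all $\theta_c$ are within $O(\sqrt{L/m})$ of one another.

**Step 3: the projection.** The matrix with entries $P_{cj}=\sqrt{s_cs_j}\,x_c^TB^{-1}x_j$ is an orthogonal projection of rank $m$. Applying the Sherman–Morrison formula once for the diagonal, and twice off the diagonal, gives
$$P_{cc}=\frac{s_c\theta_c}{1+s_c\theta_c},\qquad P_{cj}=\frac{\sqrt{s_cs_j}\,x_c^TB_{cj}^{-1}x_j}{(1+s_c\theta_c)(1+s_jx_j^TB_{cj}^{-1}x_j)}.$$
The denominator is at least $1$, so the off-diagonal bound follows.

Since $\sum_cP_{cc}=m=\sum_cs_c/(1+s_c)$, the $\theta_c$ can be neither all above $1$ nor all below $1$. Therefore $|\theta_c-1|=O(\sqrt{L/m})$. Finally, $|P_{cc}-q_c|\le s_c|\theta_c-1|$. □

*Proof of Lem. 3.5.* Assume $I\neq\emptyset$. For a projection $P$ with $P_{cc}>0$, we use the unit vector $z=Pe_c/\sqrt{P_{cc}}$ in its range. Note that $D\le C$, so $\beta^2D\le D+2$.

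**Case (a) with $A\le1/2$.** We use only that the margins are at most $1/2$ and within a factor $2$ of each other. Let $K_1=15K_0+2$, and suppose first that $D\ge4K_1^2L$. Put
$$x=\sqrt{L/D},\qquad m=\lceil D(1+K_1x)\rceil\le2D.$$
Set $q_c=a_c^2m/D\le1/2$ on $I$, and $q_c=0$ elsewhere. Take $P$ from Lem. 3.4, and write $\varepsilon=K_0x\le1/30$. For $c\in I$ and $j\ne c$,
$$z_c\ge(1-\varepsilon)\sqrt{q_c},\qquad z_j\le2\varepsilon\sqrt{q_j}\le4\varepsilon\sqrt{q_c}.$$
Hence $z_c-z_j>0$. Using $K_1x\le1/2$ and $x\ge1/C$, we get
$$\frac{(z_c-z_j)^2}{a_c^2}\ge(1-10K_0x)(1+K_1x)\ge1+2x\ge\beta^2 .$$
So (2) holds, in dimension $m\le D+K_1\sqrt{DL}+1$.

If $D<4K_1^2L$, replace $a_c$ by $\min\{ta_c,1/2\}$ and increase $t$ from $1$. If the sum of squares reaches $4K_1^2L$, the construction above has dimension $O(L)$. If it never does, then $|I|\le16K_1^2L$, and we use the span of the $u_c$ with $c\in I$.

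**Case (a) with $A=1$.** Here we construct the orthogonal complement. Let
$$n=|I|\le4D,\qquad y_c=(1-\beta^2a_c^2)_+\le\tfrac34,\qquad Y=\sum_{c\in I}y_c,\qquad E=6K_0(\sqrt{nL}+L).$$
Then $n-Y\le D+2$. If $Y\le2E$, the span of the $u_c$ with $c\in I$ suffices.

Otherwise, put $\varepsilon=K_0\sqrt{2L/Y}$. By Cauchy–Schwarz,
$$\sum_{c\in I}(\sqrt{y_c}-2\varepsilon)_+^2\ge Y-4\varepsilon\sqrt{nY}\ge Y-E+1 .$$
We can therefore choose $0\le q_c\le(\sqrt{y_c}-2\varepsilon)_+^2$, vanishing outside $I$, with integer sum $m\ge Y-E\ge Y/2\ge K_0L$. Lem. 3.4 gives a projection $Q$ of rank $m$ with $|Q_{cj}-q_c\delta_{cj}|\le\varepsilon\sqrt{q_cq_j}$.

This $Q$ is supported on $I_+=\{c:q_c>0\}$. Let $P$ be the coordinate projection onto $I_+$ minus $Q$, and set
$$V=\operatorname{range}P+\operatorname{span}\{u_c:c\in I\setminus I_+\}.$$
Its dimension is at most $n-m\le D+2+E$.

For $c\in I_+$, write $\xi=\varepsilon\sqrt{q_c}$. Then $1-\beta^2a_c^2=y_c\ge q_c+4\xi$. It follows that $P_{cc}\ge\beta^2a_c^2+3\xi$, while $|P_{cj}|\le\xi$ for $j\neq c$. Consequently,
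$$z_c-z_j\ge\frac{P_{cc}-\xi}{\sqrt{P_{cc}}}\ge\sqrt{P_{cc}-2\xi}\ge\beta a_c .$$

**Case (b).** The assumption implies $\tau/\sqrt C\le1/4$. For $c\in I$, let
$$p_c=\beta^2(a_c+2/\sqrt C)^2\le9\beta^2a_c^2.$$
Give each class with $p_c>1-1/C$ its own line $\mathbb Ru_c$, and reset its $p_c$ to $0$. Put $p_c=0$ outside $I$. Add a common number in $[0,1/C)$ to all $C$ entries so that their sum is an integer. By (F4), the result is the diagonal of a projection $P$. The lines and the range of $P$ have total dimension at most
$$\beta^2(\sqrt D+2)^2+2=D+O(\sqrt D+1).$$

Let $c$ be one of the remaining classes of $I$. Since $|z_j|\le\sqrt{P_{jj}}\le\sqrt{p_j}+C^{-1/2}$, we have $\rho\beta|z_j|\le3/4+1/4=1$. On $[-1,1]$, $e^t\le1+2|t|$. Therefore
$$\sum_{j\ne c}e^{\rho\beta z_j}\le C-1+2\rho\beta\sqrt{C-1}\le(C-1)e^{2\tau/\sqrt C}.$$
Also $\rho\beta z_c\ge\rho\beta\sqrt{p_c}=\tau a_c+2\tau/\sqrt C$. Together these give $\ell_c(\rho z)\le\varphi(a_c)$. □

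## D. The Proofs of Thm. 4.1, Thm. 4.3 and Cor. 4.4

*Proof of Thm. 4.1.* **Lower bound.** The average of $\beta(z_c-z_j)$ over $j\ne c$ equals $\beta^2\langle u_c,z\rangle$. For $\|h\|\le\rho$, Jensen's inequality gives
$$\ell_c(Rh)\ge\varphi(\langle w_c,h\rangle/\rho)\ge\varphi(\|w_c\|). \tag{4}$$
From $w_c=R^Tu_c$ we obtain
$$\|w_c\|\le1,\qquad\sum_cw_c=0,\qquad\sum_cw_cw_c^T=\beta^2R^T\Big(I-\frac{\mathbf 1\mathbf 1^T}C\Big)R\preceq\beta^2I_d. \tag{5}$$
So $(\|w_c\|)_c$ is feasible for the budget $b_d$, and $\mathcal L^\star\ge\Phi(b_d)$.

**Upper bound.** If $\Delta\ge d$, take all features to be zero. Otherwise $GL\le d$. Let $b=d-\Delta$ and $a'_c=\max\{a_c(b),C^{-1/2}\}$, so that $\|a'\|^2\le b+1\le d$.

The classes with $a'_c\le1/(4\tau)$ form one group, which satisfies Lem. 3.5(b). Among the other classes, Lem. 3.2(ii) and the definition of $a'$ bound the ratio of any two margins by
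$$\min\{\Lambda,\ 1+4\log(\Lambda C),\ \sqrt C\}.$$
These classes thus split into $O(G)$ groups satisfying Lem. 3.5(a).

Let $V$ be the sum of the subspaces of all the groups. By Cauchy–Schwarz,
$$\dim V\le b+1+O(\sqrt{dGL}+GL)\le d$$
when $K$ is large enough. Extend $V$ to dimension $d$, and take an orthonormal basis as the columns of $R$. If $z$ is the vector serving class $c$, set $h_{c,i}=\rho R^Tz$. The loss is at most $\sum_c\pi_c\varphi(a'_c)\le\Phi(b)$. □

*Proof of Thm. 4.3.* (i) Let $V$ be the range of $R$, and suppose that $\mathbf 1\in V$. Projecting the vectors $Rh_{c,i}$ onto $V'=V\cap\mathbf 1^\perp$ preserves their losses and does not increase their norms. Since $\dim V'=d-1\le C-2$, some $u_c$ lies outside $V'$, and then $\|w_c\|<1$. By (4), passing to $V'+\mathbb Ru_c$ strictly improves class $c$ and harms no other class. This contradicts optimality.

Hence $\mathbf 1\notin V$. The Hessian of $\ell_c$ has kernel $\mathbb R\mathbf 1$, so $h\mapsto\ell_c(Rh)$ is strictly convex. It has a unique minimizer on the ball, and every feature of class $c$ equals this minimizer.

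(ii) Comparison with the zero feature, together with (4), gives
$$0\le\hat a_c\le\langle w_c,f_c\rangle\le\|w_c\|\le1. \tag{6}$$
If $\Delta\ge d$, each sum is at most $4b_d\le4(\Delta+1)$ by (5).

Otherwise, let $b=d-\Delta$ and $\tilde a=a(b)$. Thm. 4.1 gives $\sum_c\pi_c\varphi(\hat a_c)\le\Phi(b)$, so $\langle\tilde a,\hat a\rangle\ge b$ by Lem. 3.2(iii). Replace $a$ by $\tilde a$ in the three sums and expand the squares. By (5) and (6), each is at most
$$b_d-2b+b\le\Delta+1.$$
Lem. 3.2(iii) with $x=a$ gives $\|a-\tilde a\|^2\le\Delta+1$ in the same way. The triangle inequality proves (ii).

If $d=C-1$, the choice $V=\mathbf 1^\perp$ attains $\Phi(C)$, so the argument applies with $b=b_d=C$. It gives $w_c=f_c$ and $\|w_c\|=1$. Hence $Rf_c=RR^Tu_c=u_c$.

(iii) Let $W$ and $F$ have columns $w_c$ and $a_cf_c$. Then $\|W\|_{\rm op}\le\beta$ and $\|F-W\|_F^2\le4(\Delta+1)$. Therefore
$$\|F^TF\|_F\le\beta^2\sqrt d+2\beta\|F-W\|_F+\|F-W\|_F^2=O(\Delta).$$
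The quantity in (iii) equals $\|F^TF\|_F/b_d$. □

*Proof of Cor. 4.4.* Here $G\le1+\log\Lambda_0$, so $\Delta=o(d)$. Let $a=a(b_d)$, whose root mean square is $\bar a=\sqrt{d/(C-1)}$. By Thm. 4.3, along any subsequence, $U\to0$ if and only if $\sum_c(a_c-\bar a)^2=o(d)$.

Let $\theta\ge1$. Then $\tau\bar a\ge\log C$. Since $a_{\min}\le\bar a$, Lem. 3.2(ii) gives $e^{\tau a_{\max}}\le2\Lambda_0e^{\tau\bar a}$. Thus $a_{\max}/\bar a\to1$. As $\sum_ca_c\ge b_d/a_{\max}$,
$$\sum_c(a_c-\bar a)^2\le2b_d(1-\bar a/a_{\max})=o(d).$$

Let $\theta<1$. By uniqueness, $a$ takes one value $a_+$ on the head classes and one value $a_-$ on the tail classes. Suppose that $U\to0$ along a subsequence. Then $a_\pm/\bar a\to1$, so $a_\pm<1$ eventually and $\psi(a_\pm)\to1$. Lem. 3.2(i) now forces $a_+/a_-\to\Lambda_0>1$, a contradiction. □

## E. The Proof of Thm. 4.5

We first bound the size of a code that has a constant share of its mass in a small subspace.

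**Lemma E.1.** *There is an absolute $\mu_0>0$ such that the following holds for $0<\mu\le\mu_0$. Let $y_1,\dots,y_n$ have norm at most $1$ and satisfy $\langle y_i,y_j\rangle\le\mu$ for $i\ne j$. Suppose that an orthogonal projection $\Pi$ of rank $r$ satisfies $\frac1n\sum_i\|\Pi y_i\|^2\ge1/100$. Then*
$$\log n\le\big(O(\mu^2r)+5\big)\log(1/\mu).$$

*Proof.* Let $\kappa=1/100$ and $k=\lceil4e\mu^2r/\kappa^2\rceil$. For small $\mu_0$, we have $1\le k\le r$. Define
$$M_l=\frac1{n^2}\sum_{i,j}\langle y_i,y_j\rangle^l=\Big\|\frac1n\sum_iy_i^{\otimes l}\Big\|^2\ge0 .$$
Replacing each $y_i$ by $\Pi y_i$ does not increase $M_{2k}$. After this replacement, $M_{2k}$ is the squared Frobenius norm of a positive semidefinite operator with trace at least $\kappa^k$. The operator acts on symmetric $k$-tensors, so its rank is at most $\binom{r+k-1}k\le(2er/k)^k$. Together with Jensen's inequality, this gives
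$$M_{2k}\ge\Big(\frac{\kappa^2k}{2er}\Big)^k\ge(2\mu^2)^k,\qquad M_{2k+2}\ge M_{2k}^{1+1/k}\ge2\mu^2M_{2k}.$$

The polynomial
$$t^{2k}(t-\mu)(t+2\mu)^2=t^{2k}(t^3+3\mu t^2-4\mu^3)$$
is nonpositive for $t\le\mu$ and at most $2$ on $[0,1]$. Averaging it over all inner products yields
$$\frac2n\ge M_{2k+3}+3\mu M_{2k+2}-4\mu^3M_{2k}\ge2\mu^3M_{2k}\ge2\mu^{2k+3}.$$
Taking logarithms completes the proof. □

*Proof of Thm. 4.5.* We treat both parts together, with $J=1$ in (a). Write the budget in the statement as $(1-\eta)d$. We choose $\gamma$ small and then $d_0$ large, so that $1/d\le\eta\le2\gamma$. In (b) we also have $\eta\le\gamma d^{-1/3}$. Implied constants do not depend on $\gamma$.

**Step 1: the training set.** Let $n_0=\lfloor C/(2d^{6(J-1)})\rfloor$. Divide the classes into $J$ groups. Group $g<J$ has $n_g=n_0d^{6(g-1)}$ classes, and group $J$ has the remaining $n_J\ge C/2$. Then
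$$n_{g+1}\ge d^6n_g,\qquad n_g\ge Cd^{-6J}\ge\sqrt C.$$
For $c$ in group $g$, set
$$a_c=\sqrt{\frac{(1-\eta)d}{Jn_g}}\le1,\qquad\tau=\frac{d\log(4C^2)}{a_{\min}},\qquad N_c=\Big\lceil\frac1{\varphi(a_c)}\Big\rceil .$$
Thus $\|a\|^2=(1-\eta)d$ and $1\le N_c\varphi(a_c)\le2$. The data are balanced when $J=1$.

In general, $\Lambda\le4e^{\tau a_{\max}}$ and $a_{\max}/a_{\min}\le d^{3J}$. Since $L\le d$, it follows that $\log(\Lambda C)\le d^{3J+3}$. Hence $G\le7J\log d$.

Suppose, for a contradiction, that $\mathcal L^\star\le\Phi((1-\eta)d)$. Take a minimizer, with features $\rho f_c$ and class losses $\ell_c$. As $a$ is feasible, $\sum_cN_c\ell_c\le2C$. Therefore
$$\ell_c\le2C\varphi(a_c)\le2C^2e^{-\tau a_c}\le1.$$
For $j\ne c$, this implies
$$e^{-\rho\langle w_c-w_j,f_c\rangle}\le e^{\ell_c}-1\le4C^2e^{-\tau a_c}\le e^{-(1-\eta)\tau a_c}.$$
Put $v_c=w_c/\beta$, $\alpha_c=(1-\eta)a_c$ and $x_c=v_c/\alpha_c$. With (5), we obtain
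$$\langle v_c-v_j,f_c\rangle\ge\alpha_c\quad(j\ne c),\qquad\sum_cv_c=0,\qquad\sum_cv_cv_c^T\preceq I_d. \tag{7}$$
In every group, the numbers $\alpha_c^2$ sum to $m:=(1-\eta)^3d/J$.

**Step 2: most classes are nearly self-dual.** Summing the first part of (7) over $j\neq c$ gives
$$\|x_c\|\ge\langle x_c,f_c\rangle\ge1-1/C\ge1-\eta.$$
Since $\sum_c\|v_c\|^2\le d$, we have
$$\sum_c\alpha_c^2\big(\|x_c\|^2-(1-\eta)^2\big)\le d-(1-\eta)^5d\le5\eta d,$$
and every term is nonnegative.

Call $c$ *good* if $\|x_c\|^2\le1+100\eta$. The other classes have total $\alpha_c^2$ at most $d/20$, so $\sum_{c\text{ good}}\|v_c\|^2\ge0.9d$. For good $c$ and any $j\neq c$, (7) gives $\langle v_j,f_c\rangle\le\alpha_c(\|x_c\|-1)$. Hence
$$\|x_c-f_c\|^2\le102\eta,\qquad\langle x_j,f_c\rangle\le50\eta\,\alpha_c/\alpha_j. \tag{8}$$

**Step 3: some group concentrates in few dimensions.** Let $S_g=\sum v_cv_c^T$, summed over the good classes of group $g$, and let $S=\sum_gS_g$. Then $S\preceq I$, $\operatorname{tr}S\ge0.9d$ and $\operatorname{tr}S_g\le2m$. We claim that
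$$\operatorname{tr}S_g^2\ge m/5\quad\text{for some }g. \tag{9}$$
For $J=1$, this follows from $\operatorname{tr}S^2\ge0.81d$.

Now let $J>1$, so that $\eta\le\gamma d^{-1/3}$. Define symmetric matrices $\Gamma$ and $A$, indexed by the good classes. Both vanish on pairs from the same group. If $j$ lies in an earlier group than $c$, set
$$\Gamma_{jc}=\langle v_j,v_c\rangle,\qquad A_{jc}=\alpha_j\alpha_c\langle x_j,f_c\rangle .$$
For such a pair, $\alpha_c/\alpha_j\le d^{-3}$. By (8), every ratio $A_{jc}/(\alpha_j\alpha_c)$ lies in $[-2,d^{-3}]$. A product of three numbers from this interval is at most $4d^{-3}$. Thus
$$\operatorname{tr}A^3\le4d^{-3}\Big(\sum_c\alpha_c^2\Big)^3\le4 .$$

Next, (7) and (8) give
$$\|A-\Gamma\|_F^2\le2\sum_{c\text{ good}}\alpha_c^2\sum_j\langle v_j,f_c-x_c\rangle^2\le204\eta d\le204\gamma d^{2/3}.$$
The matrix $\Gamma$ is a Gram matrix minus its block diagonal, and both of these lie between $0$ and $I$. So $\|\Gamma\|_{\rm op}\le1$. Also $\|\Gamma\|_F^2\le\operatorname{tr}S^2\le d$, so the Schatten 3-norm of $\Gamma$ is at most $d^{1/3}$. That of $A-\Gamma$ is at most its Frobenius norm. Hölder's inequality for Schatten norms yields
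$$\operatorname{tr}\Gamma^3\le\operatorname{tr}A^3+\big((1+\sqrt{204\gamma})^3-1\big)d\le4+d/20 .$$

On the other hand, $\operatorname{tr}\Gamma^3$ is the sum of $\operatorname{tr}(S_gS_{g'}S_{g''})$ over pairwise distinct $g,g',g''$. By inclusion–exclusion,
$$\operatorname{tr}\Gamma^3=\operatorname{tr}S^3-3\sum_g\operatorname{tr}(S_g^2S)+2\sum_g\operatorname{tr}S_g^3\ge0.729d-3\sum_g\operatorname{tr}S_g^2 .$$
Combining the two bounds gives $\sum_g\operatorname{tr}S_g^2\ge d/5$, which proves (9).

**Step 4: that group has too many classes.** Take $g$ as in (9). Let $\Pi$ project onto the eigenvectors of $S_g$ with eigenvalue at least $1/20$. Its rank is at most $40m$, and
$$\operatorname{tr}(\Pi S_g)\ge\operatorname{tr}(\Pi S_g^2)\ge m/5-2m/20=m/10 .$$
In this group $\alpha_c^2=m/n_g$, so its good classes satisfy $\sum\|\Pi x_c\|^2\ge n_g/10$. In particular, there are at least $n_g/20\ge\sqrt C/20$ of them.

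For these classes, put $y_c=(x_c+f_c)/4$. These vectors lie in the unit ball, and $\|y_c-x_c/2\|=O(\sqrt\eta)$ by (8). For small $\gamma$, the mean of $\|\Pi y_c\|^2$ is therefore at least $1/100$. For $c\ne j$, (8) also gives
$$16\langle y_c,y_j\rangle=2\langle x_c,f_j\rangle+2\langle x_j,f_c\rangle+\langle x_c-f_c,x_j-f_j\rangle\le302\eta .$$
Apply Lem. E.1 with $\mu=19\eta$. Since $5\log(1/\eta)+\log20\le L/4$, we obtain
$$L\le O(1)\cdot\frac{\eta^2d}J\log\frac1\eta .$$

In (b), $\log(1/\eta)\le\log d$, so the right side is $O(\gamma^2)L$. In (a), $\eta\ge\gamma L/(2d)$, so the right side is $O(\gamma^2\log(1/\gamma))L$. For small $\gamma$, both cases are contradictions. □
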